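\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{ther}{Theorem}
\newtheorem{deft}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\begin{document}

\title{Piecewise Toeplitz Sensing for Rank Minimization\\ at the Degrees-of-Freedom Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, to leading order, how many random piecewise Toeplitz measurements identify an $n_1\times n_2$ matrix of rank $r$. Let $N=n_1+n_2$, and let $d=r(N-r)$ be the number of degrees of freedom. We prove that for every non-constant law of the entries, $(1+o(1))d$ measurements identify any given matrix with high probability, and the leading constant cannot be lowered. For random signs, and for every other finite alphabet, $d+\mathcal{O}(r^2\log^2N)$ measurements suffice. With the rank doubled, the same counts identify all matrices simultaneously. The earlier guarantee for these operators required on the order of $r^2N\log N$ measurements, a statistical model of the matrix, and restrictions on its shape and rank. None of these assumptions is used here.
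\end{abstract}

\section{Introduction}

Rank minimization is the matrix counterpart of compressed sensing (CS): a matrix of low rank is to be found from fewer linear measurements than it has entries \cite{RFP}. If $\bX$ has size $n_1\times n_2$ and columns $\mathbf{x}_1,\dots,\mathbf{x}_{n_2}$, then $M$ such measurements take the form
\begin{equation}\label{eq:model}
\mathbf{y}=\cA(\bX)=\sum_{j=1}^{n_2}\mathbf{A}[j]\,\mathbf{x}_j,\qquad \mathbf{A}[j]\in\mathbb{R}^{M\times n_1}.
\end{equation}
Write $N=n_1+n_2$. The matrices of rank $r$ have $d=r(N-r)$ degrees of freedom, so no operator can identify typical ones with $M<d$.

In CS, Toeplitz sensing matrices are valued because they are cheap to store and act by convolution \cite{Haupt}. Li, Rojas, Chatterjee and Hjalmarsson \cite{Li} brought this structure to rank minimization by taking the blocks $\mathbf{A}[j]$ to be independent random Toeplitz matrices with bounded, centered entries. Their main theorem states that a fixed $\bX$ is the unique solution, with probability at least $1-\exp(-cM/(r^2n_1^2))$, once $M$ is of order $r^2N\log(n_1n_2)$. It assumes that $n_2=n_1^2$, that $r^2=\mathcal{O}(n_1)$, and that the coefficients expressing the columns of $\bX$ through $r$ of them are independent and identically distributed (i.i.d.). The extra factor $r$ is interpreted there as the price of the saving in memory.

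In this paper we show that, for uniqueness, there is asymptotically no price. For every non-constant law of the entries, and for every shape, rank and matrix, $d+\mathcal{O}(d/\log N)$ measurements suffice. For finite alphabets the excess over $d$ is also at most $\mathcal{O}(r^2\log^2N)$, which is polylogarithmic at fixed rank. The failure probability decays exponentially in $M-d$. Instead of estimating a Gram matrix, we reveal the measurements one at a time and follow the algebraic set of matrices that have not yet been ruled out.

Section II fixes the problem and the operator. Section III contains the main result and its proof, and Section IV gives matching lower bounds. Section V concludes. The quoted facts and the analysis over finite fields are in the Appendix.

\subsection{Relations to Previous Works}

For unstructured Gaussian operators, Eldar, Needell and Plan \cite{ENP} showed that $d+1$ measurements identify a fixed matrix and that $2r(N-2r)$ identify all matrices, in the square case. Xu \cite{Xu} proved that the second count is exact over $\CC$. Dimension counts of this kind are also known when each measurement is chosen separately and generically from a variety \cite{RWX,GGU}, and for rank one convolution problems with generic subspaces \cite{LLB,KK}. These theorems exclude a null set of operators, so they give no information about a discrete law. The atomless case of our theorem is their natural Toeplitz analogue. Our main contribution concerns laws with atoms.

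The closest guarantee for a discrete convolutional operator is due to Ahmed and Romberg \cite{AR}, extending \cite{ARR}. Their operator is multi-Toeplitz in the Fourier domain, with a different law. They recover a fixed matrix from $\mathcal{O}(r(n_1+\mu^2n_2)\log^3(n_1n_2))$ measurements, where the coherence $\mu^2$ can be as large as $n_1/r$. For unstructured sub-Gaussian operators, the restricted isometry property (RIP) holds with a sufficiently large multiple of $rN$ measurements \cite{CP}. Those results also give recovery by convex programming. Our theorem, like that of \cite{Li}, concerns uniqueness only. For that question it removes the coherence, the logarithmic factors and the unspecified leading constant.

Several tools come from elsewhere. Revealing one random vector at a time is standard for ranks of discrete matrices \cite{Odl}, and so is the control of degrees by B\'ezout's inequality \cite{Heintz}. The passage to a prime field uses a theorem of Vu, Wood and Wood \cite{VWW}. The separation of an equidistributing code from a few exceptional coordinates follows an idea of Wood \cite{Wood}, and Lemma~\ref{lem:punct} is a variant of the counting bound of Khanna, Putterman and Sudan \cite{KPS}.

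\section{Piecewise Toeplitz Sensing with General Entries}

\subsection{Problem Formulation}

Let $n_{\min}=\min(n_1,n_2)$ and $1\le r\le n_{\min}$. We let $\cA$ act on complex matrices, so that our uniqueness statements include the real ones. For $\bX$ of rank at most $r$, define the failure probability
\[
P_r(\bX)=\Pr\{\cA(\bX')=\cA(\bX)\text{ for some }\bX'\in\CC^{n_1\times n_2},\ \bX'\neq\bX,\ \operatorname{rank}\bX'\le r\}.
\]
Outside this event, rank minimization returns exactly $\bX$. The differences of matrices of rank at most $r$ are precisely the matrices of rank at most $s=\min(2r,n_{\min})$. Hence
\begin{equation}\label{eq:unif}
\Pr\{\cA\text{ is not injective on the complex matrices of rank at most }r\}=P_s(\mathbf{0}).
\end{equation}

Closures and irreducibility refer to the Zariski topology. A cone is a set stable under scalar multiplication, and its dimension is the affine one. The matrices of rank at most $r$ form an irreducible closed cone of dimension $d=r(N-r)$. Note that $rN\le 2d$. The pairing $\langle u,v\rangle=\sum_ju_jv_j$ is always bilinear.

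\subsection{Piecewise Toeplitz Matrices}

\begin{deft}[\bf Random Piecewise Toeplitz Operator]
Let the \emph{generators} $a_j(t)$, for $1\le j\le n_2$ and $1-n_1\le t\le M-1$, be i.i.d.\ with law $\nu$ on $\mathbb{R}$. The operator $\cA$ is given by (\ref{eq:model}) with $\mathbf{A}[j]_{t,i}=a_j(t-i)$. We write $\rho=\max_x\nu(\{x\})$ for the largest atom of $\nu$.
\end{deft}

This is the operator of \cite{Li}, up to a normalization that does not affect its kernel. If $\bH$ has rows $h_1,\dots,h_{n_1}$ and $u_t=(a_1(t),\dots,a_{n_2}(t))$, then
\begin{equation}\label{eq:rows}
\cA(\bH)_t=\sum_{i=1}^{n_1}\langle u_{t-i},h_i\rangle,\qquad 1\le t\le M .
\end{equation}
The same formula defines $\cA$ over any field.

\textbf{Remark}: Each measurement after the first brings only $n_2$ new random numbers, and they multiply a single row of $\bH$. We will therefore adapt the order in which the generators are revealed to the matrices that are being excluded.

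\section{Main Result and Proof}

We begin with four propositions. The facts (F1)--(F5) are stated in the Appendix, and $\KK$ denotes an algebraically closed field.

\begin{prop}[\bf Degree Bound]\label{prop:deg}
Consider a polynomial map on $\KK^a\times\KK^b$ whose coordinates have degree at most $1$ in the first group of variables and at most $2$ in the second. The closure of its image is irreducible, has dimension at most $a+b$, and has degree at most
\[
2^b\binom{a+b}{b}\le\min\{4^{a+b},(2a+2)^b\}.
\]
\end{prop}
\begin{proof}
The monomials of bidegree at most $(1,2)$ parametrize an affine chart of the Segre--Veronese embedding of $\mathbb{P}^a\times\mathbb{P}^b$, whose degree is $2^b\binom{a+b}{b}$. The given map is this parametrization followed by an affine map, so (F1) applies.
\end{proof}

\begin{prop}[\bf Sequential Exposure]\label{prop:exp}
Let $V\subset\KK^{n_1\times n_2}$ be an irreducible closed cone of dimension at most $q$ and degree at most $D$. Let $\cL$ be a linear subspace, let $\Omega\subset V\cap\cL$, and let $\psi:\cL\to\KK^n$ be linear of rank at most $\sigma$. Let $(\cF_t)$ be a filtration, and consider random linear forms on $\cL$,
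\[
\phi_t(\bH)=f_t(\bH)+\langle\xi_t,\psi(\bH)\rangle,\qquad 1\le t\le M,
\]
where $f_t$ is $\cF_{t-1}$-measurable and $\xi_t$ is $\cF_t$-measurable. Let $0<\tau<1$. Suppose that the conditional law of $\xi_t$ given $\cF_{t-1}$ assigns mass at most $\tau$ to every set $\{\xi:\langle\xi,\psi(\bH)\rangle=z\}$ with $\bH\in\Omega$ and $z\in\KK$. Then for $0<\epsilon\le1$,
\begin{equation}\label{eq:exp}
\Pr\{\phi_1(\bH)=\dots=\phi_M(\bH)=0\text{ for some }\bH\in\Omega\}\le D\,\epsilon^{1-\sigma}(1+\epsilon)^M\tau^{M-q+1}.
\end{equation}
\end{prop}

We use this only when the probability space is finite, or when $\KK=\CC$ and $\Omega$ is open in $V\cap\cL$. In the latter case the quantities below are constructible functions of the forms, and so are measurable.

\begin{proof}
Since $\tau<1$, the map $\psi$ vanishes nowhere on $\Omega$. For an irreducible closed cone $W\subset\cL$ that meets $\Omega$, put $\sigma(W)=\dim\spn\psi(W)$ and define the weight
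\[
\omega(W)=\deg(W)\,\tau^{1-\dim W}\epsilon^{1-\sigma(W)}\ \ge 1 .
\]
Let $\Phi_t$ be the total weight of those irreducible components of $V\cap\cL\cap\{\phi_1=\dots=\phi_t=0\}$ that meet $\Omega$. Applying (F1) to the hyperplanes that define $\cL$ gives $\Phi_0\le D\tau^{1-q}\epsilon^{1-\sigma}$.

Each component counted in $\Phi_t$ is a component of $W\cap\ker\phi_t$ for some $W$ counted in $\Phi_{t-1}$. Call it a child of $W$. If $\phi_t$ does not vanish identically on $W$, then by (F1) the children of $W$ have total weight at most $\tau\omega(W)$. Now condition on $\cF_{t-1}$ and fix $W$. There are two cases.

(a) No $\xi\in\KK^n$ makes $f_t+\langle\xi,\psi\rangle$ vanish identically on $W$. Then the children always have total weight at most $\tau\omega(W)$.

(b) Some $\xi^0$ does. Then $\phi_t=\langle\xi_t-\xi^0,\psi\rangle$ on $W$. Testing at one point of $W\cap\Omega$ shows that this form vanishes identically on $W$ with probability at most $\tau$, and then the only possible child is $W$. Otherwise every child $W'$ has $\psi(W')$ inside a hyperplane that does not contain $\psi(W)$. So $\sigma(W')<\sigma(W)$, and the children have total weight at most $\epsilon\tau\omega(W)$.

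It follows that $\EE[\Phi_t\mid\cF_{t-1}]\le(1+\epsilon)\tau\Phi_{t-1}$. The event in (\ref{eq:exp}) forces $\Phi_M\ge1$, and Markov's inequality finishes the proof.
\end{proof}

\begin{prop}[\bf Leading Entries]\label{prop:lead}
Let $\rho<1$. Let $V\subset\CC^{n_1\times n_2}$ be an irreducible closed cone of dimension at most $q\le M$ and degree at most $D$. Then
\begin{equation}\label{eq:lead1}
\Pr\{V\cap\ker\cA\neq\{\mathbf 0\}\}\le n_1n_2D\rho^{M-q+1}.
\end{equation}
Let $J$ be a positive integer with $\tau_J=C_0/\sqrt{(1-\rho)J}<1$, where $C_0$ is the constant in (F2). Then
\begin{equation}\label{eq:lead2}
\Pr\{\text{some }\bH\in V\cap\ker\cA\text{ has at least }J\text{ nonzero columns}\}\le(n_1n_2)^JD\,2^M\tau_J^{M-q+1}.
\end{equation}
\end{prop}
\begin{proof}
Choose a set $T$ of $J$ columns and a row index $i_j$ for each $j\in T$. There are at most $(n_1n_2)^J$ choices. Put
\[
\cL=\{\bH:H_{ij}=0\text{ for }j\in T,\ i<i_j\},\qquad\psi(\bH)=(H_{i_j,j})_{j\in T},\qquad\xi_t=(a_j(t-i_j))_{j\in T}.
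\]
Let $\Omega$ consist of the $\bH\in V\cap\cL$ for which no entry of $\psi(\bH)$ is zero. These sets cover all matrices in $V$ with at least $J$ nonzero columns.

Let $\cF_t$ be generated by all $a_j(t')$ with $j\notin T$, and by those with $j\in T$ and $t'\le t-i_j$. By (\ref{eq:rows}), the forms $\phi_t(\bH)=\cA(\bH)_t$ on $\cL$ have the shape required in Prop.~\ref{prop:exp}, and $\xi_t$ is independent of $\cF_{t-1}$.

For $J=1$ we may take $\sigma=1$ and any $\tau\in(\rho,1)$. Letting $\epsilon\to0$ and $\tau\to\rho$ gives (\ref{eq:lead1}). For general $J$, multiply the equation $\langle\xi_t,\psi(\bH)\rangle=z$ by a scalar that gives every coefficient a nonzero real part, and take real parts. By (F2) we may use $\tau=\tau_J$, and $\epsilon=1$ gives (\ref{eq:lead2}).
\end{proof}

The degree $D$ can be exponential in $d$, which limits what Prop.~\ref{prop:lead} can achieve. The next proposition avoids this loss in positive characteristic. For $r$-dimensional subspaces $U_0\subset\KK^{n_1}$ and $R_0\subset\KK^{n_2}$, define the closed cone
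\[
\cV(U_0,R_0)=\{\bH:\ \dim(U_0+\col\bH)\le2r,\ \ \dim(R_0+\row\bH)\le2r\}.
\]

\begin{prop}[\bf Prime Fields]\label{prop:ff}
Let $p$ be a prime and $\KK=\overline{\mathbb{F}}_p$. Let the generators be i.i.d.\ with a non-constant law on $\Fp$. There are $C,c>0$, depending only on $p$ and this law, such that for all $U_0,R_0$ as above and all $M\ge d+Cr^2\log^2N$,
\[
\Pr\{\cV(U_0,R_0)\cap\ker\cA\ne\{\mathbf 0\}\}\le e^{-c(M-d)}.
\]
\end{prop}

Its proof is given in the Appendix. We can now state the main result.

\begin{ther}[\bf Main Result]\label{thm}
Let $\cA$ be a random piecewise Toeplitz operator with $\rho<1$. Let $1\le r\le n_{\min}$ and $d=r(N-r)$, and let $\bX\in\CC^{n_1\times n_2}$ be any matrix of rank at most $r$.
\begin{enumerate}
\item[(1)] If $\rho=0$, then $P_r(\bX)=0$ for $M\ge d+1$, and $P_r(\mathbf 0)=0$ for $M\ge d$.
\item[(2)] If $\rho>0$, there is a constant $C$, depending only on $\rho$, such that for every $M$,
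\[
P_r(\bX)\le\rho^{\,M-d-C\min\{d/\log N,\ rn_{\min}\log N\}}.
\]
\item[(3)] Suppose that all atoms of $\nu$ lie in the ring $\mathbb{Z}[\Sigma]$ generated by a finite set $\Sigma\subset\mathbb{R}$. This holds for every finite alphabet and every integer-valued law. Then there are $C,c>0$, depending only on $\nu$, such that
\[
P_r(\bX)\le e^{-c(M-d)}\qquad\text{whenever}\qquad M\ge d+Cr^2\log^2N .
\]
\end{enumerate}
The bounds for $\bX=\mathbf 0$, with $r$ replaced by $s=\min(2r,n_{\min})$ and $d$ by $s(N-s)$, also bound the probability that $\cA$ is not injective on the set of all matrices of rank at most $r$.
\end{ther}

\begin{proof}
The last statement follows from (\ref{eq:unif}). Let $V_{\bX}$ be the closure of
\begin{equation}\label{eq:VX}
\{\mathbf{U}\mathbf{B}-z\bX:\ \mathbf U\in\CC^{n_1\times r},\ \mathbf B\in\CC^{r\times n_2},\ z\in\CC\}.
\end{equation}
This is an irreducible cone of dimension at most $d+1$, and $V_{\mathbf 0}$ has dimension $d$. If uniqueness fails, then $\bH=\bX'-\bX$ is a nonzero element of $V_{\bX}\cap\ker\cA$. We treat the three cases in turn.

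(1) This is (\ref{eq:lead1}) with $\rho=0$.

(2) We may assume $M\ge d+1$. Apply Prop.~\ref{prop:deg} to (\ref{eq:VX}), with the larger of $\mathbf U$ and $\mathbf B$ as the first group of variables. This gives
\[
\deg V_{\bX}\le\min\{4^{rN+1},(2rN+2)^{rn_{\min}+1}\}.
\]
The second bound and (\ref{eq:lead1}) prove the claim with the term $rn_{\min}\log N$. For bounded $N$ this also proves it with the term $d/\log N$. Put $J=\lceil\sqrt N\rceil$. We may therefore assume that $N$ is so large, in terms of $\rho$, that $2\tau_J\le\rho N^{-1/8}$.

First consider differences $\bH$ with at least $J$ nonzero columns. By (\ref{eq:lead2}) and $rN\le2d$, they contribute at most
\[
(n_1n_2)^J4^{rN+1}2^d(2\tau_J)^{M-d}\le e^{C_1d}N^{-(M-d)/8}\rho^{M-d},
\]
where $C_1$ is absolute. This is at most $\rho^{M-d}$ if $M-d\ge8C_1d/\log N$. For smaller $M$ the claim with the term $d/\log N$ is trivial once $C\ge8C_1$.

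Every other difference is supported on a set $T$ of fewer than $J$ columns, and there are at most $N^J$ such sets. It lies in the closure of the set obtained from (\ref{eq:VX}) by setting the columns outside $T$ to zero. That irreducible cone has dimension at most $d+1$. Only $r|T|$ entries of $\mathbf B$ enter its parametrization, so its degree is at most $(2rN+2)^{rJ+1}$. By (\ref{eq:lead1}), these differences contribute at most
\[
N^Jn_1n_2(2rN+2)^{rJ+1}\rho^{M-d}\le e^{C_2r\sqrt N\log N}\rho^{M-d}\le e^{C_3d/\log N}\rho^{M-d},
\]
where $C_2,C_3$ are absolute. Adding the two contributions proves (2).

(3) Choose $r$-dimensional complex subspaces $U_0\supset\col\bX$ and $R_0\supset\row\bX$. Every difference $\bX'-\bX$ lies in $\cV=\cV(U_0,R_0)$. Let $\mathcal B$ be the set of complex arrays of generators for which $\cV\cap\ker\cA\neq\{\mathbf 0\}$. Then $P_r(\bX)\le\Pr(\mathcal B)$. The set $\mathcal B$ is Zariski closed, because it is the projection of a closed set along the projective variety $\mathbb{P}(\cV)$.

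We first remove the atomless part of $\nu$. Condition on which generators are drawn from the atomic part, and on their values. In the remaining coordinates, the section of $\mathcal B$ is either the whole space or a proper closed set. A proper closed set has probability zero under a product of atomless laws. So $\Pr(\mathcal B)$ does not decrease if we replace the remaining generators by independent uniform elements of $\{0,1\}$. We may thus assume that $\nu$ is concentrated on $\mathbb{Z}[\Sigma]$ and has two distinct atoms $\alpha,\beta$.

By (F3) there are a prime $p$ and a homomorphism $x\mapsto\bar x$ from $\mathbb{Z}[\Sigma]$ to $\Fp$ with $\bar\alpha\ne\bar\beta$. Both depend only on $\nu$. By (F4) the homomorphism extends to a valuation ring $\mathfrak{o}$ of $\CC$, with values in $\KK=\overline{\mathbb{F}}_p$. Among finitely many complex numbers, not all zero, there is a nonzero one such that the ratios of all the others to it lie in $\mathfrak o$.

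For a subspace $U\subset\CC^n$, let $\bar U$ be the $\KK$-span of the reductions of the vectors in $U\cap\mathfrak o^n$. We claim that $\dim\bar U=\dim U$. In a basis matrix of $U$, choose a maximal minor whose ratios to all others are as just described, and change the basis so that the corresponding submatrix is the identity. By Cramer's rule all entries then lie in $\mathfrak o$. The reduced basis is independent, and every vector in $U\cap\mathfrak o^n$ is an $\mathfrak o$-linear combination of the basis. This proves the claim.

Now suppose that $\mathbf 0\neq\bH\in\cV\cap\ker\cA$. Scale $\bH$ so that its entries lie in $\mathfrak o$ and one of them is $1$. Then $\bar{\bH}\ne\mathbf 0$, and $\bar{\bH}$ is annihilated by the operator with generators $\overline{a_j(t)}$. Moreover $\bar U_0+\col\bar{\bH}\subset\overline{U_0+\col\bH}$, and likewise for the rows, so $\bar{\bH}\in\cV(\bar U_0,\bar R_0)$. The reduced generators are i.i.d.\ and non-constant in $\Fp$, and $\bar U_0,\bar R_0$ are not random. Prop.~\ref{prop:ff} completes the proof.
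\end{proof}

\textbf{Remark}: 1) The laws in \cite{Li}, scaled to unit variance, are bounded by a constant $\sqrt{c_0}$. The second moment about any atom is at least $1$, so $1\le4c_0(1-\rho)$. The proof of (2) uses only that $\rho$ is an upper bound on the atoms, so it applies to all these laws with $\rho=1-1/(4c_0)$. In the regime $n_2=n_1^2$ of \cite{Li}, the requirement thus falls from order $r^2n_1^2\log n_1$ to $rn_1^2+\mathcal{O}(rn_1\log n_1)$.

2) With random signs the operator is stored in $n_2(M+n_1-1)$ bits. For $2r\le n_{\min}$, it is injective on all matrices of rank at most $r$, with high probability, for $M=2r(N-2r)+\mathcal{O}(r^2\log^2N)$.

\section{Optimality}

The first two statements below are standard; compare \cite{Xu,RWX}.

\begin{prop}[\bf Lower Bounds]
(a) If $M<d$, then for every real linear operator, almost every real matrix of rank $r$ shares its measurements with another one.

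(b) If $M<s(N-s)$, where $s=\min(2r,n_{\min})$, then no linear operator is injective on the complex matrices of rank at most $r$.

(c) If $n_1\ge2$, then $P_r(\mathbf e_1\mathbf e_1^T)$ and $P_r(\mathbf 0)$ are at least $\rho^{M+n_1-1}$.
\end{prop}
\begin{proof}
(a) The real matrices of rank $r$ form an analytic manifold of dimension $d$. On an open subset of full measure, the differential of $\cA$ has locally constant rank, which is at most $M$. The fibers there have positive dimension.

(b) The kernel has codimension at most $M$, so it meets the cone of matrices of rank at most $s$ in a set of positive dimension.

(c) With probability at least $\rho^{M+n_1-1}$, all generators of $\mathbf A[1]$ are equal. Then $\mathbf e_1\mathbf e_1^T$ and $\mathbf e_2\mathbf e_1^T$ have the same measurements.
\end{proof}

Thus the leading terms in Theorem~\ref{thm} are optimal, both for a fixed matrix and for all complex matrices at once. The base $\rho$ in part (2) is optimal too: for fixed dimensions with $n_1\ge2$, we have $\sup_{\bX}P_r(\bX)^{1/M}\to\rho$ as $M\to\infty$.

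\section{Conclusion}

This paper shows that random piecewise Toeplitz operators have, to leading order, the same uniqueness thresholds as unstructured Gaussian operators, for every non-constant law of the entries. For finite alphabets the difference is at most $\mathcal{O}(r^2\log^2N)$ measurements. We do not determine whether this additive term can be removed, and we make no claim about efficient decoding or noise.

\section{Appendix}

\subsection{Quoted Facts}

\textit{(F1)} \cite{Heintz} Let $W$ be an irreducible affine variety over an algebraically closed field. If a hyperplane does not contain $W$, then the components of their intersection have dimension $\dim W-1$, and their degrees sum to at most $\deg W$. The closure of the image of $W$ under an affine map has degree at most $\deg W$.

\textit{(F2)} (Kolmogorov--Rogozin \cite{Rog}) There is an absolute constant $C_0$ such that a sum of $J$ independent real random variables, each with all atoms at most $\rho<1$, has all atoms at most $C_0/\sqrt{(1-\rho)J}$.

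\textit{(F3)} \cite[Theorem 1.1]{VWW} If $\Sigma\subset\CC$ is finite and $0\ne x\in\mathbb{Z}[\Sigma]$, then for some prime $p$ there is a ring homomorphism $\mathbb{Z}[\Sigma]\to\Fp$ that does not send $x$ to $0$.

\textit{(F4)} (Chevalley; see \cite[Theorem 5.21]{AM}) A homomorphism from a subring of $\CC$ to an algebraically closed field extends to a valuation ring of $\CC$, that is, to a subring containing $x$ or $1/x$ for each $x\neq0$.

\textit{(F5)} (Edmonds \cite{Edm}) A matroid on $S$ with rank function $\rk$ has $\Delta$ pairwise disjoint bases if $|S\setminus T|\ge\Delta(\rk S-\rk T)$ for every $T\subset S$.

\subsection{Spread Subspaces}

From now on we work in the setting of Prop.~\ref{prop:ff}. The letter $C$ denotes constants that depend only on $p$ and the law of a generator $a$, and it may change between occurrences. Since $p$ is prime and $a$ is not constant, there is $\theta\in(0,1)$ with $|\EE\exp(2\pi\mathrm{i}xa/p)|\le\theta$ for all nonzero $x\in\Fp$. Define $\gamma\in(0,1)$ and $\delta$ by
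\[
p^{1-\gamma}=1+(p-1)\sqrt\theta,\qquad\delta=\frac{\gamma}{10N^2}.
\]
Let $\Delta$ be the least positive integer with $(1+(p-1)\theta^{\Delta/2})^N\le1+\delta$. Then $\Delta\le C\log N$.

Let $S\subset\{1,\dots,n_2\}$, and let $E$ be a subspace of $\Fp^S$. We write $E_\KK$ for its $\KK$-span and $E|_T$ for its projection to the coordinates in $T$. An \emph{information set} of $E$ is a set $B$ for which the projection $E\to\Fp^B$ is bijective. Let $|w|$ be the number of nonzero entries of $w$, and put $Z_E(\eta)=\sum_{w\in E}\eta^{|w|}$. Counting only the entries in an information set gives
\begin{equation}\label{eq:info}
Z_E(\sqrt\theta)\le p^{(1-\gamma)\dim E}.
\end{equation}

\begin{deft}[\bf Spread Subspace and Hull]
The subspace $E$ is \emph{spread} if $Z_E(\sqrt\theta)\le1+\delta$. The \emph{hull} of $v\in\KK^S$ is the smallest subspace $E\subset\Fp^S$ with $v\in E_\KK$.
\end{deft}

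Subspaces of spread subspaces are spread. To compute a hull, write
\begin{equation}\label{eq:hull}
v=\sum_i\zeta_iw_i,\qquad w_i\in\Fp^S,\qquad\zeta_i\in\KK\text{ linearly independent over }\Fp .
\end{equation}
Then $\hull(v)=\spn\{w_i\}$. In particular, taking hulls commutes with linear maps defined over $\Fp$.

\begin{lem}[\bf Puncturing]\label{lem:punct}
For every subspace $E\subset\Fp^S$ there is $S'\subset S$ such that $E|_{S'}$ is spread and $|S\setminus S'|\le\Delta(\dim E-\dim E|_{S'})$.
\end{lem}
\begin{proof}
Put $\rk T=\dim E|_T$, and let $S'$ maximize $|T|-\Delta\rk T$ over $T\subset S$. Comparison with $T=S$ gives the stated inequality. Comparison with the subsets of $S'$ shows, by (F5), that $E|_{S'}$ has disjoint information sets $B_1,\dots,B_\Delta$. Let $|w|_i$ count the nonzero entries of $w$ in $B_i$. By the inequality of arithmetic and geometric means,
\[
Z_{E|_{S'}}(\sqrt\theta)\le\sum_{w\in E|_{S'}}\prod_{i=1}^\Delta\theta^{|w|_i/2}\le\frac1\Delta\sum_{i=1}^\Delta\sum_{w\in E|_{S'}}\theta^{\Delta|w|_i/2}=\bigl(1+(p-1)\theta^{\Delta/2}\bigr)^{\rk S'}\le1+\delta.\qedhere
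\]
\end{proof}

For $u\in\Fp^S$, let $\pi_E(u)$ denote the linear functional $w\mapsto\langle u,w\rangle$ on $E$. It determines $\langle u,v\rangle$ for every $v\in E_\KK$.

\begin{lem}[\bf Conditional Anti-concentration]\label{lem:anti}
Let $u\in\Fp^S$ have i.i.d.\ entries distributed as $a$. Let $E$ be spread, let $v\in\KK^S$, and put $F=E+\hull(v)$ and $k=\dim F-\dim E$. For every $z\in\KK$ and every linear functional $\lambda$ on $E$,
\[
\Pr\{\langle u,v\rangle=z\mid\pi_E(u)=\lambda\}\le(1+3\delta)\,p^{-\gamma k}.
\]
If $F$ is spread too, the bound improves to $(1+3\delta)p^{-k}$.
\end{lem}
\begin{proof}
For every linear functional $\lambda'$ on $F$, Fourier inversion gives
\[
\Pr\{\pi_F(u)=\lambda'\}\le p^{-\dim F}Z_F(\theta),\qquad\Pr\{\pi_E(u)=\lambda\}\ge p^{-\dim E}(2-Z_E(\theta))\ge p^{-\dim E}(1-\delta).
\]
By (\ref{eq:hull}), $\pi_E(u)$ and $\langle u,v\rangle$ together determine $\pi_F(u)$. The conditional probability is therefore at most $p^{-k}Z_F(\theta)/(1-\delta)$. Since $(1+\delta)/(1-\delta)\le1+3\delta$, the second claim follows.

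For the first claim, let $T$ contain each element of $S$ independently with probability $1-\sqrt\theta$. Let $E^T$ and $F^T$ consist of the vectors of $E$ and $F$ that vanish on $T$. Then $\dim F^T\le k+\dim E^T$, and a given $w$ vanishes on $T$ with probability $\theta^{|w|/2}$. Using (\ref{eq:info}),
\[
Z_F(\theta)=\EE\,Z_{F^T}(\sqrt\theta)\le p^{(1-\gamma)k}\,\EE\,|E^T|=p^{(1-\gamma)k}Z_E(\sqrt\theta)\le(1+\delta)p^{(1-\gamma)k}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:ff}}

We divide the matrices into classes according to the $\Fp$-linear relations among the entries of their rows. Each class has a parameter $\kappa$ and lies in a cone whose degree is controlled by $\kappa$. Specifying one relation costs a factor of at most $p^\kappa$ in the union bound. It also lowers the dimension by one, which gains a factor $p^{-\kappa}$ in Prop.~\ref{prop:exp}. These factors cancel.

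\textit{Step 1: Profiles.} Let $\mathbf 0\neq\bH\in\cV(U_0,R_0)$. Let $i_1<\dots<i_m$ index the rows that are not in the span of the earlier rows, and put $v_l=h_{i_l}$. Then $1\le m\le2r$. Let
\[
I=\{l:\ v_l\notin R_0+\spn(v_1,\dots,v_{l-1})\}.
\]
Then $|I|\le r$ and $\row\bH\subset R_0+\spn\{v_l:l\in I\}$.

Start with $S_0=\{1,\dots,n_2\}$ and $E_0=\{0\}$. For $l=1,\dots,m$, put $F_l=E_{l-1}+\hull(v_l|_{S_{l-1}})$. Apply Lemma~\ref{lem:punct} to $F_l$, breaking ties by a fixed rule. This gives $S_l\subset S_{l-1}$ and the spread subspace
\begin{equation}\label{eq:El}
E_l=F_l|_{S_l}=E_{l-1}|_{S_l}+\hull(v_l|_{S_l}).
\end{equation}
By induction, the restrictions of $v_1,\dots,v_l$ to $S_l$ lie in $(E_l)_\KK$. Define
\[
k_l=\dim F_l-\dim E_{l-1},\qquad b_l=\dim E_l-\dim E_{l-1}|_{S_l},\qquad g_l=|S_l|-\dim E_l .
\]
The \emph{profile} of $\bH$ consists of $m$, $I$ and $(i_l,k_l,S_l,E_l)_{l\le m}$. It does not depend on the generators. It determines $b_l$ and $g_l$, and also
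\[
\kappa=\max_{l}\max(b_l,\gamma k_l),\qquad g=\sum_{l\in I}g_l,\qquad L_l=\{v\in\KK^{n_2}:v|_{S_l}\in(E_l)_\KK\}.
\]
We have $v_l\in L_l$ and $\dim L_l=n_2-g_l$. Also $\kappa\ge\gamma$, because $k_1\ge1$.

Lemma~\ref{lem:punct} gives $|S_{l-1}|-|S_l|\le\Delta(\dim E_{l-1}+k_l-\dim E_l)$. Summing these inequalities yields
\begin{equation}\label{eq:Lambda}
n_2-|S_l|\ \le\ \dim L_l\ \le\ n_2-|S_l|+\Delta\dim E_l\ \le\ \Delta(k_1+\dots+k_l)\ \le\ \Lambda,
\end{equation}
where $\Lambda=2r\Delta\kappa/\gamma\le C\kappa r\log N$.

\textit{Step 2: The probability for one profile.} Let $\Omega$ be the set of matrices with a given profile. Let the columns of $\mathbf U_0$ and the rows of $\mathbf R_0$ be bases of $U_0$ and $R_0$. Every $\bH\in\Omega$ can be written as
\[
\bH=\begin{bmatrix}\mathbf U_0&\mathbf U\end{bmatrix}\mathbf G\begin{bmatrix}\mathbf R_0\\(v_l)_{l\in I}\end{bmatrix},\qquad\mathbf U\in\KK^{n_1\times r},\quad\mathbf G\in\KK^{2r\times(r+|I|)},\quad v_l\in L_l .
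\]
This expression has degree at most $1$ in $\mathbf U$. It has degree at most $2$ in the other variables, of which there are at most $4r^2+r\Lambda$. By Prop.~\ref{prop:deg}, the closure $V$ of its image is an irreducible cone with
\[
\dim V\le q:=rN+4r^2-g=d+5r^2-g,\qquad\deg V\le(2rn_1+2)^{4r^2+r\Lambda}\le e^{C\kappa r^2\log^2N}.
\]

Choose an $l$ at which $\kappa$ is attained, and put $i=i_l$. If $\kappa=b_l$, let $(S,E)=(S_l,E_{l-1}|_{S_l})$. Otherwise $\kappa=\gamma k_l$, and we let $(S,E)=(S_{l-1},E_{l-1})$. In both cases $E$ is spread, and $\Omega$ lies in the linear space
\[
\cL=\{\bH:\ h_i\in L_l,\ \text{ and }h_{i'}|_S\in E_\KK\text{ for all }i'<i\}.
\]
Put $\psi(\bH)=h_i|_S$, which has rank at most $\Lambda$ on $\cL$, and put $\xi_t=u_{t-i}|_S$. Let $\cF_t$ be generated by the following:
\begin{itemize}
\item all generators $a_j(t')$ with $j\notin S$;
\item the functionals $\pi_E(u_{t'}|_S)$ for all $t'$;
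\item the vectors $u_{t'}$ with $t'\le t-i$.
\end{itemize}
Consider (\ref{eq:rows}) as a linear form on $\cL$. The terms from the rows before row $i$ are $\cF_0$-measurable, and so is the term from the part of row $i$ outside $S$. The terms from the rows after row $i$ are $\cF_{t-1}$-measurable. What remains is $\langle\xi_t,\psi(\bH)\rangle$, as Prop.~\ref{prop:exp} requires.

By independence, the law of $\xi_t$ given $\cF_{t-1}$ is its law given $\pi_E(\xi_t)$. Apply Lemma~\ref{lem:anti} with $v=\psi(\bH)$ for $\bH\in\Omega$. In the first case $F=E_l$ is spread and $k=b_l$. In the second case $k=k_l$. So in both cases we may take $\tau=(1+3\delta)p^{-\kappa}$, which is less than $1$ because $3\delta<\gamma\log2$.

Now use Prop.~\ref{prop:exp} with $\epsilon=\delta$. Since $q\ge1$, we have $\tau^{M-q+1}\le(1+3\delta)^Mp^{-\kappa(M-q)}$. The factors $\delta^{-\Lambda}$ and $p^{5\kappa r^2}$ are at most $e^{C\kappa r^2\log^2N}$. Therefore
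\begin{equation}\label{eq:one}
\Pr\{\Omega\cap\ker\cA\neq\emptyset\}\le e^{C\kappa r^2\log^2N}\,e^{4\delta M}\,p^{-\kappa(M-d)}\,p^{-\kappa g}.
\end{equation}

\textit{Step 3: Counting profiles.} We claim that for each value of $\kappa$,
\begin{equation}\label{eq:count}
\sum_{\text{profiles with this }\kappa}p^{-\kappa g}\le e^{C\kappa r^2\log^2N}.
\end{equation}
There are at most $N^{Cr}$ choices for $m$, $I$ and the integers $i_l,k_l,b_l$. By (\ref{eq:Lambda}) there are at most $N^{2r\Lambda}$ choices for the sets $S_l$. Fix these data and choose $E_1,E_2,\dots$ in turn. Given $E_{l-1}$, the number $g_l$ is determined. The space $E_l$ is determined by its image $Y$ in the quotient
\[
Q=\Fp^{S_l}\big/\,E_{l-1}|_{S_l}.
\]
Here $\dim Y=b_l\le\kappa$ and $\dim Q=b_l+g_l\le n_2$. Fix coordinates on $Q$. There are at most $N^{b_l}$ possibilities for an information set $B$ of $Y$, and $Y$ is then defined by $g_l$ equations
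\begin{equation}\label{eq:rel}
x_j=\sum_{j'\in B}c_{jj'}x_{j'}\qquad(j\notin B),\qquad c_{jj'}\in\Fp .
\end{equation}

If $l\in I$, we count all the coefficients. There are at most $N^{\kappa}p^{\kappa g_l}$ choices of $Y$, and each carries the factor $p^{-\kappa g_l}$ in (\ref{eq:count}). Their total is at most $N^\kappa$.

If $l\notin I$, let $R$ be the image of $R_0$ in $Q\otimes\KK$, so that $\dim R\le r$. The vectors $v_1,\dots,v_{l-1}$ map to zero there. Hence the image of $v_l$ lies in $R$, and by (\ref{eq:El}) its hull is $Y$. It follows that $Y$ is the smallest subspace of $Q$ whose $\KK$-span contains $R\cap Y_\KK$, so this intersection determines $Y$. The intersection is cut out of $R$ by at most $r$ of the equations (\ref{eq:rel}). There are therefore at most $N^{b_l}(n_2p^{b_l}+1)^r\le N^\kappa(Np^\kappa)^r$ choices of $Y$.

Multiplying over the at most $2r$ values of $l$, we find that the sum in (\ref{eq:count}) is at most
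\[
N^{Cr}\,N^{2r\Lambda}\,\bigl(N^\kappa(Np^\kappa)^r\bigr)^{2r}.
\]
Since $\kappa\ge\gamma$ and $\Lambda\le C\kappa r\log N$, this proves (\ref{eq:count}).

\textit{Step 4: Summation.} The parameter $\kappa$ takes at most $2N$ values, all at least $\gamma$. By (\ref{eq:one}) and (\ref{eq:count}), there is a constant $C'$ such that the probability in Prop.~\ref{prop:ff} is at most
\[
2Ne^{4\delta M}\sup_{\kappa\ge\gamma}\exp\Bigl(\kappa\bigl[C'r^2\log^2N-(M-d)\log p\bigr]\Bigr).
\]
Let $M-d\ge Cr^2\log^2N$ with $C$ large enough. Then the square bracket is at most $-(M-d)/2$. Since $d\le N^2$ and $N\ge2$, we also have $4\delta M\le1+\gamma(M-d)/10$. The probability is thus at most
\[
2eN\,e^{-2\gamma(M-d)/5}\le e^{-\gamma(M-d)/4},
\]
where the last step again uses that $C$ is large. \qed

\end{document}
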